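# The optimal spatial range of Gneiting space-time covariance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma$ be any continuous variogram on a real linear space. We determine how fast a continuous integrable generator $f$ can decay if $h(t)^{-d/2}f(x/\sqrt{h(t)})$ is positive definite for all $h=1+a\gamma$, $a>0$. As $\varepsilon\to0$, the least possible radius outside which $|f|$ has mass $\varepsilon$ is, up to constant factors,
$$\exp\Big(\frac1\pi\int_0^{\log(1/\varepsilon)}\frac{\log W(y)}{1+y^2}\,dy\Big),$$
where $W$ measures the imaginary powers of $1+a\gamma$. Compact support is possible exactly when the integral stays bounded. In that case every Gneiting–Matérn covariance is approximated within factors $1\pm\delta$, in the positive definite order, using a generator with support radius $O(\log(1/\delta))$, and this order is optimal. For a single function $h$ satisfying a resolvent inequality, which includes every $h=(1+\gamma)^\beta$ with $0<\beta<1$, we characterize compact support and find the critical exponent of decay. For $h(t)=(1+t^2)^\beta$, $0<\beta\le1$, the fastest decay is of the form $\exp(-c\|x\|^{2/\beta})$.

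## 1 Introduction

The cost of kriging and of likelihood evaluation depends heavily on how many entries of the covariance matrix can be ignored. For spatial data, compactly supported covariances and tapering [5] give control over this number. For space-time data the control is less evident, because the choice of the temporal structure restricts the admissible spatial structures.

This paper measures that restriction for the Gneiting class [6],
$$K_f(x,t)=h(t)^{-d/2}f\Big(\frac{x}{\sqrt{h(t)}}\Big),\qquad (x,t)\in\mathbb R^d\times E,\tag{1}$$
where $E$ is a real linear space. In Gneiting's theorem, $f(x)=\varphi(\|x\|^2)$ with $\varphi$ completely monotone. Such an $f$ never decays faster than every Gaussian.

Zastavnyi and Porcu [14] proved that all completely monotone $\varphi$ are admissible if and only if $h$ is negative definite. They asked what happens when $f$ has compact support, and obtained necessary conditions. Emery and Porcu [3] later showed that complete monotonicity can be dropped for suitable $h$, and gave compactly supported examples. Models whose support shrinks with the time lag are studied in [10, 4]. To our knowledge, the literature contains no condition on a general variogram that is both necessary and sufficient for compact support. Nor does it say how well $f$ can be localized when compact support is impossible.

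We answer both questions for the family $h=1+a\gamma$, where $\gamma$ is an arbitrary continuous variogram and the amplitude $a>0$ is free. Theorem 3 gives the optimal range, up to a constant factor, in terms of one function $W$ attached to $\gamma$. The lower bound holds for all continuous integrable generators, and hence for all spatial norms. It is attained by a radial generator in every dimension.

Theorem 4 returns to the tapering problem that motivated [14]. If the family has any compactly supported generator, then it has compactly supported generators that replace the Matérn one at an arbitrarily small loss of kriging efficiency. The bound is uniform over all space-time designs, so no asymptotic framework is needed. For a related purely spatial limit theorem, see [1].

Theorem 11 treats one fixed $h$. It characterizes compact support and gives the critical exponent of decay under a resolvent inequality. This inequality holds whenever Gneiting's interaction parameter is below one, that is, for $h=(1+\gamma)^\beta$ with $0<\beta<1$. For a fixed $h$ violating it, we obtain lower and upper bounds for the range but do not claim that they agree.

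Several of the tools are classical. Averaging dilations against a power is a familiar device for norm-dependent positive definite functions [8]; here the power is complex. Logarithmic integrals and outer functions are used as in the work of Paley, Wiener and Beurling on quasi-analyticity [9]. The approximant in Section 5 is a band-limited analogue of polynomial approximation to an inverse, as in [2].

Section 2 collects notation and known facts. Section 3 states the main results and gives examples. The lower bound is proved in Section 4, and optimal generators are built in Section 5. Section 6 deals with a single temporal function.

## 2 Preliminaries

We write $\Phi(E)$ for the positive definite functions on $E$. Continuity on $E$ means continuity on each finite-dimensional subspace. Let $\mathcal N(E)$ be the set of continuous, even, nonnegative, conditionally negative definite functions, that is, variograms plus nonnegative constants. The letter $C$ denotes positive constants that may change from line to line.

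By Schoenberg's theorem, $e^{-sH}\in\Phi(E)$ for $H\in\mathcal N(E)$ and $s>0$. If $H>0$, then
$$\Gamma(z)H^{-z}=\int_0^\infty s^{z-1}e^{-sH}\,ds,\qquad \operatorname{Re}z>0,\tag{2}$$
so that $H^{-\sigma}\in\Phi(E)$ for $\sigma>0$.

For continuous even functions $F$ (complex) and $G$ (real), we write
$$F\preceq G\iff G+\operatorname{Re}(e^{i\phi}F)\ \text{is positive definite for every }\phi\in\mathbb R .$$
By Bochner's theorem, this means that on every finite-dimensional subspace $F$ and $G$ are Fourier transforms of measures with $|\mu_F|\le\mu_G$. Consequently:

1. The relation is transitive, and it implies $|F(t)|\le G(0)$.
2. If $F_1\preceq G_1$ and $F_2\preceq G_2$, then $F_1F_2\preceq G_1G_2$.
3. If $F_s\preceq G_s$, then $\int F_s\,m(ds)\preceq\int G_s\,|m|(ds)$ for complex measures $m$, provided the last integral converges. The relation also passes to pointwise limits.
4. If $F$ is real and positive definite, then $F\preceq G$ means that $G-F$ is positive definite.

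Let $\|\cdot\|$ be the Euclidean norm and $\hat f(v)=\int f(x)e^{i(x,v)}dx$. For $f\in C(\mathbb R^d)\cap L(\mathbb R^d)$, the *range* at level $\varepsilon$ is
$$r_f(\varepsilon)=\min\Big\{r\ge0:\int_{\|x\|>r}|f(x)|\,dx\le\varepsilon\Big\}.$$
We say that $f$ has *decay $p$* if $r_f(e^{-L})=O(L^{1/p})$ as $L\to\infty$. For $0<p<\infty$ this means that the tail integral is at most $Ce^{-r^p/C}$. For $p=\infty$ it means compact support.

If $f$ and $\hat f$ are continuous and integrable, Parseval's formula for Riesz kernels gives, for $0<\operatorname{Re}z<d/2$,
$$\int\hat f(v)\|v\|^{2z-d}dv=\frac{\pi^{d/2}4^z\,\Gamma(z)}{\Gamma(d/2-z)}\,N_f(z),\qquad N_f(z):=\int f(x)\|x\|^{-2z}dx.\tag{3}$$

We also use two facts from complex analysis. If $\Psi$ is bounded and continuous for $\operatorname{Re}w\ge0$ and holomorphic inside, then [9]
$$\log|\Psi(a)|\le\frac a\pi\int_{\mathbb R}\frac{\log|\Psi(iy)|}{a^2+y^2}\,dy,\qquad a>0.\tag{4}$$
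By the Paley–Wiener–Schwartz theorem, an entire function on $\mathbb C^d$ bounded by $Ce^{r\|\operatorname{Im}\zeta\|}$ has its Fourier transform supported in the ball of radius $r$.

## 3 The optimal range in the Gneiting class

Let $h>0$ be continuous on $E$. A *generator for $h$* is a real function $f\in C(\mathbb R^d)\cap L(\mathbb R^d)$, $f\not\equiv0$, for which (1) is positive definite. Such an $f$ is even, and $\hat f$ is nonnegative and integrable.

**Lemma 1** ([14, Lemma 2]). *For $f\in C(\mathbb R^d)\cap L(\mathbb R^d)$, we have $K_f\in\Phi(\mathbb R^d\times E)$ if and only if $\hat f(\sqrt h\,v)\in\Phi(E)$ for every $v\in\mathbb R^d$.*

In [14], $f$ is a function of a homogeneous gauge, but the proof uses only continuity and integrability.

Fix $\gamma\in\mathcal N(E)$. A *common generator for $\gamma$* is a generator for all the functions $1+a\gamma$, $a>0$. By Lemma 1, this is the same as a generator for all $c+\gamma$, $c>0$. If $\gamma>0$, letting $c\downarrow0$ shows that it is also a generator for $\gamma$ itself.

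Let $W(y)=W_\gamma(y)$ be the least constant such that
$$(c+\gamma)^{-1-iy}\preceq W(y)\,(c+\gamma)^{-1}\qquad\text{for all }c>0.\tag{5}$$
In other words, $H^{-1}\{W(y)+\cos(y\log H+\phi)\}$ must be a covariance on $E$ for every $H=c+\gamma$ and every $\phi$. Put
$$R_\gamma(L)=\exp\Big(\frac1\pi\int_0^L\frac{\log W_\gamma(y)}{1+y^2}\,dy\Big).$$

We shall also need the following condition: for some $D\ge1$,
$$(1+a\gamma)^{-2}\preceq D\,(1+a\gamma)^{-1}\qquad\text{for all }a>0.\tag{D}$$
For the spectral measures it reads $\mu_a*\mu_a\le D\mu_a$. It is thus an analogue, uniform in $a$, of O-subexponentiality [11].

**Lemma 2.** *Let $\gamma\in\mathcal N(E)$.*

i. *$W$ is even and lower semicontinuous, and $1\le W(y)\le|\Gamma(1+iy)|^{-1}\le e^{\pi|y|/2}$.*

ii. *$W(y_1)\le\sqrt{1+y^2}\,W(y)$ for $0\le y_1\le y$.*

iii. *If $W(y)<|\Gamma(1+iy)|^{-1}$ for some $y$, then (D) holds.*

*Proof.* i. Evenness follows by conjugation, and semicontinuity by passing to pointwise limits. Evaluating (5) at $t=0$ gives $W\ge1$. The upper bounds follow from (2) and from $|\Gamma(1+iy)|^{-2}=\sinh(\pi y)/(\pi y)$.

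ii. Put $y_2=y-y_1$ and $H=c+\gamma$. The beta integral gives
$$H^{-1-iy_1}=\frac{\Gamma(2+iy)}{\Gamma(1+iy_1)\Gamma(1+iy_2)}\int_0^\infty s^{iy_2}(H+s)^{-2-iy}\,ds.$$
The integral is $\preceq W(y)\int_0^\infty(H+s)^{-2}ds=W(y)H^{-1}$. The function $\log(\sinh x/x)$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence the quotient of gamma functions has modulus at most $|1+iy|$.

iii. Let $q=W(y)|\Gamma(1+iy)|<1$. Fix a form $\ell(F)=\sum_{j,k}a_ja_kF(t_j-t_k)$ with real $a_j$. The function $k(s)=\ell(e^{-s\gamma})$ is bounded and nonnegative, and we may assume $k\not\equiv0$.

Let $S_c$ be a random variable with density proportional to $e^{-cs}k(s)$ on $(0,\infty)$, and let $m(c)=\mathbb ES_c$. By (2) and (5), $|\mathbb ES_c^{iy}|\le q$. Since $|s^{iy}-1|\le C_y|s-1|$ for all $s>0$,
$$1-q\le\mathbb E\big|(S_c/m(c))^{iy}-1\big|\le C_y\frac{\sqrt{\operatorname{Var}S_c}}{m(c)}.$$
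Now $m'(c)=-\operatorname{Var}S_c$. Therefore $(1/m)'\ge1/D$, where $D=\max\{1,C_y^2/(1-q)^2\}$, and so $c\,m(c)\le D$. By (2), this says that $c\,\ell((c+\gamma)^{-2})\le D\,\ell((c+\gamma)^{-1})$. As $D$ does not depend on $\ell$ or $c$, (D) follows. ∎

We now state the main results. Their proofs are completed at the end of Section 5.

**Theorem 3.** *Let $\gamma\in\mathcal N(E)$ and $d\in\mathbb N$.*

1. *Every common generator $f$ for $\gamma$ on $\mathbb R^d$ satisfies $r_f(e^{-L})\ge C^{-1}R_\gamma(L)$ for all large $L$.*
2. *There is a radial common generator $f$ for $\gamma$ on $\mathbb R^d$ with $r_f(e^{-L})\le C\,R_\gamma(L)$ for all large $L$.*

*The constants may depend on $f$, but not on $L$.*

Dilations of a generator are generators, so the constant factors cannot be removed.

For $\nu>0$, let $f_\nu$ be the Matérn function, $\hat f_\nu(v)=(1+\|v\|^2)^{-\nu-d/2}$, and write $K_\nu=K_{f_\nu}$.

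**Theorem 4.** *Let $\gamma\in\mathcal N(E)$, $d\in\mathbb N$ and $\nu>0$. The following statements are equivalent.*

1. *$\gamma$ has a compactly supported common generator on $\mathbb R^d$.*
2. *The logarithmic integral converges:*
$$\int_0^\infty\frac{\log W_\gamma(y)}{1+y^2}\,dy<\infty.\tag{6}$$
3. *There is $C$ such that, for every $\delta\in(0,1)$, some radial common generator $f$ supported in $\|x\|\le C\log(2/\delta)$ satisfies*
$$(1-\delta)K_\nu\preceq K_f\preceq(1+\delta)K_\nu\quad\text{on }\mathbb R^d\times E,\ \text{ for all }h=1+a\gamma,\ a>0.\tag{7}$$

The order of the radius in statement 3 is optimal. Indeed, (7) gives $K_f-K_\nu\preceq\delta K_\nu$, so $f_\nu(x)\le\delta f_\nu(0)$ wherever $f(x)=0$. Since $f_\nu(x)\ge C^{-1}e^{-2\|x\|}$, the radius is at least $\frac12\log(1/\delta)-C$.

Inequality (7) compares the variances of all linear combinations of observations. Suppose that $K_\nu$ is the true covariance and that the kriging predictor is computed from $K_f$. Applying (7) to the errors of the two predictors, as usual [12], shows that its mean squared error is at most $(1+\delta)/(1-\delta)$ times the optimal one. This holds for every design and every target.

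The next examples evaluate the optimal range.

**Example 1.** Let $\gamma=h_0^\beta$, with $h_0\in\mathcal N(E)$ and $0<\beta<1$. Then (D) holds and
$$W_\gamma(y)\le C(1+|y|)^3e^{\pi\beta|y|/2}.\tag{8}$$
By Theorem 3, $\gamma$ therefore has a common generator with decay $2/\beta$.

To see this, let $z=1+iy$, or let $z=2$ and $y=0$. Laplace inversion gives
$$(1+u^\beta)^{-z}=\int_0^\infty e^{-su}m_z(s)\,ds,\qquad m_z(s)=\frac1{2\pi i}\int e^{s\zeta}(1+\zeta^\beta)^{-z}d\zeta,$$
where the contour consists of the rays $\arg\zeta=\pm\big(\frac\pi2+\frac1{2+|y|}\big)$. On these rays,
$$|(1+\zeta^\beta)^{-z}|\le Ce^{\pi\beta|y|/2}|\zeta|^{-\beta},\qquad |(1+\zeta^\beta)^{-z}-1|\le C|z|e^{\pi\beta|y|/2}|\zeta|^{\beta}.$$
Since $\int e^{s\zeta}d\zeta=0$, it follows that
$$|m_z(s)|\le C(1+|y|)^3e^{\pi\beta|y|/2}\min(s^{\beta-1},s^{-\beta-1}).$$
For $z=1$, we fold the contour onto the negative axis and keep only the interval $[1/s,2/s]$:
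$$m_1(s)=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{e^{-sr}r^\beta\,dr}{|1+r^\beta e^{i\pi\beta}|^2}\ge C^{-1}\min(s^{\beta-1},s^{-\beta-1}).$$
Substituting $u=a^{1/\beta}h_0$ proves both (D) and (8).

**Example 2.** Let $h(t)=(1+\|t\|^2)^\beta$ on $\mathbb R^l$, with $0<\beta\le1$. On a line, $(1+t^2)^{-z}$ has spectral density
$$\frac{(|\omega|/2)^{z-1/2}\mathcal K_{z-1/2}(|\omega|)}{\sqrt\pi\,\Gamma(z)},$$
where $\mathcal K$ is the Macdonald function. Letting $\omega\to\infty$, we find that $h^{-1-iy}\preceq w\,h^{-1}$ requires $w\ge\Gamma(\beta)/|\Gamma(\beta+i\beta y)|$. By Stirling's formula and Theorem 6 below, every generator for this single function $h$ satisfies
$$r_f(\varepsilon)\ge C^{-1}\big(\log(1/\varepsilon)\big)^{\beta/2}$$
for small $\varepsilon$. The bound is attained, by Example 1 if $\beta<1$ and by the Gaussian if $\beta=1$. Hence decay $p$ is possible if and only if $p\le2/\beta$.

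**Example 3.** Let $h\in\mathcal N(\mathbb R)$ be positive, nonconstant and analytic at $0$. The spectral measure of $h^{-1}$ then has an exponential moment. So $h^{-1-iy}\preceq w\,h^{-1}$ implies $|h(\zeta)^{-1-iy}|\le Cw$ for complex $\zeta$ near $0$. Choosing $\zeta$ with $\arg h(\zeta)>0$ shows that $w$ grows exponentially in $y$. By Theorem 6, the range of every generator grows at least like a positive power of $\log(1/\varepsilon)$. In particular, compact support is impossible.

**Example 4.** Let $\gamma(t)=\psi(\|t\|^\alpha)$ on $\mathbb R^l$, with $0<\alpha<2$ and $\psi$ a Bernstein function continuous on $[0,\infty)$. There is an integer $k$ with $(1-\|t\|^\alpha)_+^k\in\Phi(\mathbb R^l)$ [7]. Put
$$F(u)=u^{-1}\{(1+y^2)^{(k+1)/2}+\cos(y\log u+\phi)\}.$$
Then $(-1)^jF^{(j)}\ge0$ for $0\le j\le k+1$. By Faà di Bruno's formula, the same holds for $F(c+\psi(u))$. Williamson's theorem [13] represents this function as a mixture of the functions $(1-au)_+^k$, $a\ge0$. Thus $W(y)\le(1+y^2)^{(k+1)/2}$, and all the statements of Theorem 4 hold. In view of [3], the point of this example is the approximation (7) rather than existence.

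## 4 Necessary conditions on the range

**Lemma 5.** *Let $f\in C(\mathbb R^d)\cap L(\mathbb R^d)$ be real, and suppose that $N_f\not\equiv0$ in the strip $0<\operatorname{Re}z<1/2$. Put $\Omega(y)=\log^+\big(1/|N_f(\frac14+iy)|\big)$. Then, for all large $L$,*
$$\log r_f(e^{-L})\ge\frac1\pi\int_0^\infty\frac{\min\{\Omega(y),L\}}{1+y^2}\,dy-C.$$

*Proof.* Since $N_f$ is holomorphic, there is $a\in(0,\frac14)$ with $N_f(\frac14-a)\ne0$. Let $r=\max\{1,r_f(e^{-L})\}$. As $f\not\equiv0$, we have $r\le Cr_f(e^{-L})$ for large $L$. The function
$$\Psi(w)=\int_{\|x\|\le r}f(x)\|x\|^{-1/2}\big(\|x\|/r\big)^{2w}dx$$
satisfies the hypotheses of (4). Moreover, $|r^{2w}\Psi(w)-N_f(\frac14-w)|\le e^{-L}$ for $0\le\operatorname{Re}w\le a$.

The function $|N_f(\frac14+iy)|$ is bounded and even in $y$. Hence, for large $L$,
$$|\Psi(a)|\ge C^{-1}r^{-2a},\qquad|\Psi(iy)|\le Ce^{-\min\{\Omega(y),L\}}.$$
Inserting these bounds in (4) and using $a<1$, we get
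$$-2a\log r\le C-\frac{2a}\pi\int_0^\infty\frac{\min\{\Omega(y),L\}}{1+y^2}\,dy.$$
This is the assertion. ∎

**Theorem 6.** *Let $\mathcal H$ be a nonempty set of positive functions in $\mathcal N(E)$. Let $w(y)$ be the least constant such that $h^{-1-iy}\preceq w(y)h^{-1}$ for all $h\in\mathcal H$. If $f$ is a generator for every $h\in\mathcal H$, then, for all large $L$,*
$$r_f(e^{-L})\ge C^{-1}\exp\Big(\frac1\pi\int_0^L\frac{\log w(y)}{1+y^2}\,dy\Big).$$

*Proof.* As in Lemma 2.i, $w$ is measurable and $0\le\log w(y)\le\pi|y|/2$. Let $M(z)$ denote the left side of (3), so that $M(\frac14)>0$. For $h\in\mathcal H$, a change of variables gives
$$M(z)h^{-z}=\int\hat f(\sqrt h\,v)\,\|v\|^{2z-d}dv.$$
By Lemma 1, each function $\hat f(\sqrt h\,v)$ is positive definite. Therefore
$$M(\tfrac14+iy)\,h^{-1/4-iy}\preceq M(\tfrac14)\,h^{-1/4}.$$
Multiplying by $h^{-3/4}\in\Phi(E)$, we obtain $w(y)\,|M(\frac14+iy)|\le M(\frac14)$. Formula (3) and Stirling's formula now give
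$$\Omega(y)\ge\log w(y)-\tfrac d2\log(1+|y|)-C.$$
The last two terms are integrable against $(1+y^2)^{-1}$. So the conclusion of Lemma 5 holds with $\log w$ in place of $\Omega$.

Finally, $\log w(y)\le L$ for $0\le y\le2L/\pi$, while
$$\int_{2L/\pi}^L\frac{\log w(y)}{1+y^2}\,dy\le\frac\pi2\log\frac\pi2 .$$
This proves the theorem. ∎

## 5 Construction of generators with optimal range

Throughout this section, $\gamma\in\mathcal N(E)$ is fixed, $W=W_\gamma$ and $R=R_\gamma$. Take a smooth even probability density $\varrho$ supported in $[-1,1]$. Define an entire function $j$ by
$$j(\zeta^2)=\int\cos(\zeta r)\varrho(r)\,dr.$$
Then $j(0)=1$ and $|j(\zeta^2)|\le e^{|\operatorname{Im}\zeta|}$. The Mellin transform $\tilde j(z)=\int_0^\infty j(u)u^{z-1}du$ decays faster than any power of $|\operatorname{Im}z|$, uniformly for $\frac12\le\operatorname{Re}z\le1$.

**Lemma 7.** *There are a finite real signed measure $\kappa$ on $\mathbb R$, with $\kappa(\mathbb R)=1$, and a constant $C_0$ with the following properties.*

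i. *The function $T(u)=\int j(e^su)\,\kappa(ds)$ has a representation*
$$T(u)=\int_{\mathbb R}k(y)u^{-1-iy}dy\quad(u>0),\qquad B:=\int_{\mathbb R}|k(y)|W(y)\,dy<\infty.$$

ii. *With $s_L=2\log R(L)+C_0$, we have $\int_{s>s_L}e^{sd/2}\,|\kappa|(ds)=o(e^{-L})$ as $L\to\infty$, for every $d$.*

*Proof.* Let $\omega(y)=\sup_{|\eta|\le|y|}\log W(\eta)$. By Lemma 2,
$$0\le\omega(y)\le\tfrac\pi2|y|,\qquad\log W(y)\le\omega(y)\le\log W(y)+\tfrac12\log(1+y^2).\tag{9}$$
For $\operatorname{Re}w>0$, define
$$F(w)=\exp\Big\{\frac{2w}\pi\int_0^\infty\omega(y)\Big(\frac1{1+y^2}-\frac1{w^2+y^2}\Big)dy\Big\}.$$
This function is holomorphic, $F(1)=1$, and
$$\log|F(x+i\eta)|=\frac x\pi\int_{\mathbb R}\omega(y)\Big(\frac1{1+y^2}-\frac1{x^2+(y-\eta)^2}\Big)dy.\tag{10}$$

The function $\omega$ is a mixture of indicators of complements of centred intervals. A Cauchy density of given scale gives such an interval the greatest mass when it is itself centred. Hence (10) yields $|F(x+i\eta)|\le F(x)$.

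For $0<x\le1$ we have $F(x)\le1$. By Fatou's theorem and (10), $F$ has boundary values almost everywhere on the imaginary axis, and $|F(i\eta)|=e^{-\omega(\eta)}\le1/W(\eta)$.

For $x\ge1$ we use the inequality
$$\frac1{1+y^2}-\frac1{x^2+y^2}\le\min\Big\{\frac1{1+y^2},\frac{x^2}{y^4}\Big\}$$
and split the integral at $y=x$. By (9), there is a constant $C_1$ such that
$$\log F(x)\le x\,(2\log R(x)+C_1),\qquad x\ge1.\tag{11}$$

Put $Q(w)=4F(w)/(1+w)^2$ and
$$q(s)=\frac1{2\pi}\int_{\mathbb R}Q(x+i\eta)e^{-(x+i\eta)s}d\eta .$$
The function $q$ is real, and by Cauchy's theorem it does not depend on $x>0$. It satisfies $|q(s)|\le2F(x)e^{-xs}$ for every $x>0$. Thus $e^{xs}q(s)$ is integrable for every $x>0$, and Fourier inversion gives $\int e^{ws}q(s)\,ds=Q(w)$. We take $\kappa(ds)=e^sq(s)\,ds$, whose total mass is $Q(1)=1$.

To prove i, apply Mellin inversion to $j$. For $0<x\le\frac12$,
$$T(u)=\frac1{2\pi}\int_{\mathbb R}\tilde j(1-x+iy)\,Q(x-iy)\,u^{-1+x-iy}dy.$$
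Let $x\downarrow0$. By dominated convergence, the representation holds with $k(y)=\tilde j(1+iy)Q(-iy)/(2\pi)$. Since $|Q(-iy)|\le4/W(y)$, the constant $B$ is finite.

To prove ii, take $C_0=C_1+2$ and $x=L\ge2+d/2$. By (11), $|q(s)|\le2e^{-2L}e^{-L(s-s_L)}$. So the integral in ii is at most $2e^{-2L}e^{(1+d/2)s_L}$. By Lemma 2.i we have $e^{s_L}\le CL$, and ii follows. ∎

**Theorem 8.** *Suppose that $\gamma$ satisfies (D). Let $d\in\mathbb N$ and $\nu>0$, and fix an integer $m>\nu+d/2$. For every $n\in\mathbb N$ there is a radial common generator $f$ for $\gamma$ with the following properties.*

1. *$(1-2^{-n})^mK_\nu\preceq K_f\preceq(1+2^{-n})^mK_\nu$ for all $h=1+a\gamma$, $a>0$.*
2. *$r_f(e^{-L})\le Cn\,R(L)$ for $L\ge L_0(n)$, where $C$ does not depend on $n$.*

*Proof.* Let $\lambda=2BD$ and
$$g(u)=\frac{1-T(\lambda(1+u))^n}{1+u},\qquad u\ge0.$$
Let $h=1+a\gamma$, $\xi>0$ and $H=1+\xi h$. Then $H=(1+\xi)(1+a'\gamma)$ for some $a'>0$, so (D) gives $H^{-2}\preceq DH^{-1}$. Lemma 7.i and (5) give $T(\lambda H)\preceq(B/\lambda)H^{-1}$. Hence
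$$H^{-1}T(\lambda H)^n\preceq(B/\lambda)^nH^{-n-1}\preceq2^{-n}H^{-1},$$
and therefore
$$(1-2^{-n})(1+\xi h)^{-1}\preceq g(\xi h)\preceq(1+2^{-n})(1+\xi h)^{-1}.\tag{12}$$
By continuity, (12) also holds for $\xi=0$.

Put $\tau=(\nu+d/2)/m\in(0,1)$, and consider the probability measure
$$\sigma(db)=\frac{\sin\pi\tau}{\pi}\,\frac{db}{b(b-1)^\tau}\quad\text{on }(1,\infty).$$
It satisfies $\int(1+u/b)^{-1}\sigma(db)=(1+u)^{-\tau}$. Define $f$ by
$$\hat f(v)=\Big(\int_1^\infty g(\|v\|^2/b)\,\sigma(db)\Big)^m .$$
Since $T$ is bounded, $|\hat f|\le C\hat f_\nu$. Thus $f$ is real, radial, bounded and continuous.

We first prove statement 2. As $\kappa(\mathbb R)=1$,
$$g(u)=\int_{\mathbb R^n}g_{\mathbf s}(u)\,\kappa^{\otimes n}(d\mathbf s),\qquad g_{\mathbf s}(u)=\frac{1-\prod_{i=1}^nj(\lambda e^{s_i}(1+u))}{1+u}.$$
Each $g_{\mathbf s}$ is entire, because $j(0)=1$. Also $|g_{\mathbf s}(u)|\le2/(1+u)$ for $u\ge0$.

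For $\zeta\in\mathbb C^d$ and $w=1+\sum_k\zeta_k^2$, we have
$$2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w\le2\|\operatorname{Im}\zeta\|^2.$$
By the Paley–Wiener–Schwartz theorem, for every $b\ge1$ the Fourier transform of $g_{\mathbf s}(\|v\|^2/b)$ is supported in the ball of radius $\sqrt\lambda\sum_ie^{s_i/2}$. Integration in $b$ preserves this property, and the radii add under multiplication. With $N=mn$, we obtain
$$f=\int_{\mathbb R^N}f_{\mathbf s}\,\kappa^{\otimes N}(d\mathbf s),$$
where $|f_{\mathbf s}|\le2^mf_\nu(0)$ and $f_{\mathbf s}$ vanishes outside the ball of radius $N\sqrt\lambda\max_ie^{s_i/2}$. Therefore
$$\int_{\|x\|>N\sqrt\lambda\,e^{s_L/2}}|f(x)|\,dx\le C_n\int_{s>s_L}e^{sd/2}\,|\kappa|(ds)=o(e^{-L}).$$
This proves that $f$ is integrable. It also proves statement 2, since $e^{s_L/2}=e^{C_0/2}R(L)$.

For statement 1, take $\xi=\|v\|^2/b$ in (12), integrate against $\sigma$, and raise to the power $m$:
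$$(1-2^{-n})^m\hat f_\nu(\sqrt h\,v)\preceq\hat f(\sqrt h\,v)\preceq(1+2^{-n})^m\hat f_\nu(\sqrt h\,v).$$
In particular $f\not\equiv0$. It remains to apply Lemma 1 to $f$, to $f-(1-2^{-n})^mf_\nu$ and to $(1+2^{-n})^mf_\nu-f$. ∎

**Proof of Theorem 3.** Statement 1 is Theorem 6 with $\mathcal H=\{c+\gamma:c>0\}$. If (D) holds, statement 2 follows from Theorem 8 with $n=1$.

If (D) fails, Lemma 2.iii gives $W(y)=|\Gamma(1+iy)|^{-1}$ for all $y$. Then $\log W(y)=\pi y/2+O(\log(2+y))$ for $y\ge0$, so $R(L)$ is comparable to $\sqrt L$. The Gaussian $e^{-\|x\|^2}$ is a common generator by Lemma 1, and its range has this order. ∎

**Proof of Theorem 4.** The implication 3 ⇒ 1 is trivial, and 1 ⇒ 2 follows from Theorem 3.

Assume (6). Then $W$ is not identically $|\Gamma(1+iy)|^{-1}$, so (D) holds by Lemma 2.iii. Apply Theorem 8 with the least $n$ for which $(1+2^{-n})^m\le1+\delta$. Then $(1-2^{-n})^m\ge1-\delta$ and $n\le C\log(2/\delta)$. Since $R$ is bounded, letting $L\to\infty$ in statement 2 of Theorem 8 shows that $f$ vanishes outside a ball of radius $Cn$. ∎

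## 6 Statements involving a single temporal function

A generator for one function $h$ is not assumed to be a generator for $c+h$. We show that, under (D), this makes no difference to the existence of compact support or to the critical exponent.

In this section $h\in\mathcal N(E)$ is positive and satisfies (D) with $\gamma=h$. We write $W=W_h$, $P(u)=(1+u)^{-1}$, and fix an integer $n\ge D+2$. For a continuous function $F$ on $(0,\infty)$, let $[F]\in[0,\infty]$ be the least constant such that
$$F(ah)\preceq[F]\,P(ah)\qquad\text{for all }a>0.$$
This quantity obeys the triangle inequality, also in integral form.

**Lemma 9.**

i. *$[F_1F_2]\le D[F_1][F_2]$.*

ii. *$[F(\lambda\,\cdot)]\le e^{D|\log\lambda|}[F]$ and $[P(\lambda\,\cdot)P]\le C(1+\lambda)^D$ for $\lambda>0$.*

iii. *If $F$ is holomorphic off $(-\infty,0]$ and $|F(\zeta)|\le A\min(|\zeta|,1/|\zeta|)^{D+1}$ for $|\arg\zeta|\le3\pi/4$, then $[F]\le CA$.*

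*Proof.* Statement i follows at once from (D).

For ii, let $\ell$ be a form as in the proof of Lemma 2, and put $p(a)=\ell(P(ah))$. Then $ap'(a)=\ell(P(ah)^2)-p(a)$, so $|ap'(a)|\le Dp(a)$. This gives the first bound. For $\lambda\ge\frac12$, the second bound follows from the first and from i. For $\lambda<\frac12$, it follows from the identity $(1-\lambda)P(\lambda u)P(u)=P(u)-\lambda P(\lambda u)$.

For iii, apply Cauchy's formula on the rays $\arg\zeta=\pm3\pi/4$. On these rays,
$$(ah-\zeta)^{-1}=\int_0^\infty e^{s\zeta}e^{-sah}ds\preceq\big(ah+|\zeta|/\sqrt2\big)^{-1}.$$
By ii, $[(\,\cdot-\zeta)^{-1}]\le C|\zeta|^{-1}e^{D|\log|\zeta||}$. Integrating this against $|F(\zeta)|\,|d\zeta|$ gives the bound. ∎

Put $\chi(u)=e^{-\log^2u}$ and $V(y)=[u^{iy}\chi(u)]$. The function $V$ is even and lower semicontinuous. Evaluation at $t=0$ gives $V\ge1$, and Lemma 9.iii gives $V(y)\le Ce^{3\pi|y|/4}$.

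**Lemma 10.** *There is $C_2\ge1$ such that $\Lambda=\log(C_2V)$ is subadditive on $\mathbb R$. Moreover,*
$$W(y)\le C(1+y)^{2n+1}\sup_{0\le\eta\le y}V(\eta),\qquad y\ge0.\tag{13}$$

*Proof.* We use the variable $x=\log u$. By Lemma 9.ii, a translation by $b$ in $x$ multiplies $[\,\cdot\,]$ by at most $e^{D|b|}$. Since $e^{-x^2}=C\int e^{-2(x-b)^2}e^{-2b^2}db$, we have $V(y)\le C[u^{iy}\chi^2]$. Lemma 9.i then gives $V(y+y')\le C_2V(y)V(y')$.

Let $S_y$ be the Taylor polynomial of degree $n-1$ of $p\mapsto p^{iy}$ at $p=1$, and put $F_y=P^n\,(P^{iy}-S_y(P))$. For $|\arg u|\le7\pi/8$,
$$|F_y(u)|\le C(1+y)^ne^{y|\arg u|}\min(|u|,1/|u|)^n.$$
For $|u|\le\frac14$ this is Taylor's estimate, and for the other $u$ it follows from $|P(u)|\le C/(1+|u|)$. In both cases we use $|\arg P(u)|\le|\arg u|$.

Put $A(b,\eta)=\int F_y(e^x)e^{-(x-b)^2}e^{-i\eta x}dx$. Estimating this integral on the real line and on the lines $\operatorname{Im}x=\pm7\pi/8$, we get
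$$|A(b,\eta)|\le C(1+y)^ne^{-n|b|}\min\{1,e^{7\pi(y-|\eta|)/8}\}.$$
Fourier inversion gives $F_y(e^x)=C\iint A(b,\eta)\,e^{i\eta x}e^{-(x-b)^2}d\eta\,db$. Since $n>D$, it follows that
$$[F_y]\le C(1+y)^n\int_0^\infty V(\eta)\min\{1,e^{7\pi(y-\eta)/8}\}\,d\eta .$$
For $\eta\ge y$ we have $V(\eta)\le CV(y)e^{3\pi(\eta-y)/4}$. Also $[P^nS_y(P)]\le C(1+y)^n$, by Lemma 9.i. Therefore
$$A_y:=[P^{n+iy}]\le C(1+y)^{n+1}\sup_{0\le\eta\le y}V(\eta).$$

Now let $H=1+ah$. For $s>0$ we have $H+s=(1+s)(1+a'h)$ with $a'=a/(1+s)$. Hence
$$(H+s)^{-n-1-iy}\preceq A_y(1+s)^{1-n}(H+s)^{-2}.$$
Inserting this in the identity
$$H^{-1-iy}=\frac{\Gamma(n+1+iy)}{\Gamma(n)\Gamma(1+iy)}\int_0^\infty s^{n-1}(H+s)^{-n-1-iy}ds$$
yields $H^{-1-iy}\preceq C(1+y)^nA_yH^{-1}$. This proves (13). ∎

**Theorem 11.** *Let $h\in\mathcal N(E)$ be positive and satisfy (D). By Example 1, this includes every $h=(1+\gamma)^\beta$ with $\gamma\in\mathcal N(E)$ and $0<\beta<1$. Let $d\in\mathbb N$ and*
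$$\theta=\limsup_{y\to\infty}\frac{\log W_h(y)}y\in[0,\pi/2].$$

1. *$h$ has a compactly supported generator on $\mathbb R^d$ if and only if $\int_0^\infty(1+y^2)^{-1}\log W_h(y)\,dy<\infty$.*
2. *Let $0<p<\infty$. If $p\theta<\pi$, then $h$ has a generator on $\mathbb R^d$ with decay $p$. If $p\theta>\pi$, it has none.*

*Proof.* Common generators for $h$ are generators for $h$. So the existence claims follow from Theorems 3 and 4, because $p\theta<\pi$ implies $R_h(L)=O(L^{1/p})$.

For the converses, note that $p\theta>\pi$ forces $p>2$. Let $f$ be a generator for $h$ with decay $p\in(2,\infty]$, and let $p'$ be the conjugate exponent. Choose $v_0\ne0$ with $\hat f(v_0)>0$, and define an entire function $g$ by
$$g(\zeta^2)=\int_0^1\hat f(s\zeta v_0)\,ds.$$
It satisfies $|g(\zeta^2)|\le C\exp(C|\operatorname{Im}\zeta|^{p'})$. It is not constant, since $g(1)>0$ and $g(+\infty)=0$. Put
$$g_1=g-g(-1),\qquad g_*=(g_1P)^n.$$
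Then $g_*$ is entire, $g_*\not\equiv0$, and $g_*(s^2)=\hat f_*(s)$ for a real continuous function $f_*$ on $\mathbb R$. Shifting the inversion integral to $\operatorname{Im}s=\pm\eta$ gives
$$|f_*(x)|\le C\exp(C\eta^{p'}-\eta|x|),\qquad\eta\ge2.$$
Optimizing in $\eta$, we see that $f_*$ has decay $p$.

Next we use positive definiteness. By Lemma 1, for $a>0$,
$$g(ah)\preceq e\int_0^\infty\hat f(s\sqrt{ah}\,v_0)e^{-s}ds=e\int f(x)P\big((x,v_0)^2ah\big)dx\preceq e\int|f(x)|P\big((x,v_0)^2ah\big)dx .$$
All moments of $|f|$ are finite. So Lemma 9.ii shows that
$$[g_1(\lambda\,\cdot)F]\le C[F]\qquad\text{for all }F\text{ and }0<\lambda\le1.\tag{14}$$
In particular, $[g_1^nP]<\infty$.

Let $\chi_1(u)=u^{1/4}\chi(u)$. Lemma 9.iii gives $[P(\lambda\,\cdot)^k\chi_1]\le C_k\min(1,\lambda^{-k})$ for $k\in\mathbb N$. For $\lambda\le1$, (14) then yields $[g_*(\lambda\,\cdot)\chi_1]\le C$. For $\lambda\ge1$, Lemma 9 yields
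$$[g_*(\lambda\,\cdot)\chi_1]\le D\,[(g_1^nP)(\lambda\,\cdot)]\,[P(\lambda\,\cdot)^{n-1}\chi_1]\le C\lambda^{D-n+1}\le C/\lambda.$$

Let $M_*(z)=\int_0^\infty g_*(u)u^{z-1}du$. For $z=\frac14+iy$,
$$M_*(z)\,u^{-iy}\chi(u)=\int_0^\infty g_*(\lambda u)\chi_1(u)\lambda^{z-1}d\lambda .$$
The preceding bounds give $|M_*(\frac14+iy)|\,V(y)\le C$. By (3) with $d=1$, we have $|M_*|=\sqrt{2\pi}\,|N_{f_*}|$ on this line, and $M_*\not\equiv0$. Lemma 5, applied to $f_*$, now shows that for large $L$
$$\frac1\pi\int_0^\infty\frac{\min\{\Lambda(y),L\}}{1+y^2}\,dy\le\frac{\log L}p+C.\tag{15}$$

Suppose first that $p=\infty$. Then (15) gives $\int_0^\infty(1+y^2)^{-1}\Lambda(y)\,dy<\infty$. Averaging the inequality $\Lambda(\eta)\le\Lambda(s)+\Lambda(\eta-s)$ over $s\in[0,y]$, we find
$$\sup_{0\le\eta\le y}\Lambda(\eta)\le\frac3y\int_0^y\Lambda(s)\,ds.$$
By Fubini's theorem, the right side is integrable against $y^{-2}$ on $[1,\infty)$. Together with (13), this proves statement 1.

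Suppose now that $p<\infty$. Since $\Lambda$ is subadditive and locally bounded, the limit $\theta_0=\lim_{y\to\infty}\Lambda(y)/y$ exists. The left side of (15) is at least $(\theta_0/\pi-o(1))\log L$, so $\theta_0\le\pi/p$. By (13), $\theta\le\theta_0$. Hence $p\theta\le\pi$, which proves statement 2. ∎
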